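# CONVEX OBJECTIVE FUNCTIONS WHICH ARE NOT MONOTONE COMPOSITES OF CONVEX FUNCTIONS OF FEWER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Summary.** — *For every odd ν ≥ 3 we give an explicit convex function of ν variables which cannot be obtained exactly from convex functions of fewer variables by finitely many monotone compositions, sums and attained minimizations over auxiliary variables. No regularity is required of the component functions. This follows from a sharp theorem: every finite conic representation of the positive semidefinite cone, or of the cone of non-negative polynomials of a given even degree, uses a cone of at least the same dimension. We also show that, for each k, all convex functions of k variables together with all semidefinite representable functions do not generate, by these operations, all convex semialgebraic functions.*

**1.** An analyst who needs a convex objective function usually assembles it from simple ones. He substitutes convex and concave functions into an outer function which is suitably monotone, and he introduces auxiliary variables over which he minimizes. Such a model is useful because it splits into small convex constraints, joined by linear equations. One would therefore like to know whether the number of variables in the component functions can always be lowered, if one may use any finite number of them and choose them freely.

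Bereanu [3] determined the outer functions for which one substitution always gives a quasi-convex or pseudo-convex result, extending his theorem for convex functions. Rules of this kind now underlie disciplined convex and quasi-convex programming [6, 1]. Our question concerns what their iteration can produce. It is the analogue of Hilbert's thirteenth problem for convex functions. For continuous functions and unrestricted superposition, Kolmogorov and Arnold showed that functions of two variables suffice (see [10]).

Several obstructions are known in the convex case. Fawzi [4] proved that the cone of positive semidefinite matrices of order 3 cannot be represented by second-order cones. Averkov [2] found the least order of the matrix inequalities which represent sums of squares. Saunderson [14] extended this method to arbitrary convex cones, measured by the length of their chains of faces. For polynomials of degree 2d in n variables, his theorem forces a component of dimension about $\binom{n+d}{n}$. For matrices of order m it forces a dimension of about m. In another direction, Scheiderer [15] proved that non-negative polynomials have in general no semidefinite representation.

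In this note we show that no reduction of dimension at all is possible for these cones. The exact bounds are $\binom{n+2d}{n}$ and $m(m+1)/2$, and they hold for arbitrary convex components (Theorem 2). For example, the convex function

$$\varphi(a,b,c)=\max_t\,(-t^4+at^3+bt^2+ct)$$

is not a composite, in the sense of § 2, of convex functions of two variables. We then show that, for n ≥ 3 and a degree large enough in terms of k, Scheiderer's conclusion survives the addition of all convex functions of k variables (Theorem 3).

All these results concern exact representations with finitely many components. The main difficulty is that the components may be very irregular, and it is treated in § 3. The last three sections give applications to welfare economics and to programming.

**2. Composite functions and representations.** Convex functions may take the value +∞, and concave functions the value −∞. A *monotone composition* is a function

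$$F=f(u_1,\dots,u_m) \tag{1}$$

in which each $u_j$ satisfies one of the following conditions:

- $u_j$ is affine;
- $u_j$ is convex and f is non-decreasing in its j-th argument;
- $u_j$ is concave and f is non-increasing in its j-th argument.

Here f is defined on $R^m$, and F = +∞ wherever some $u_j$ is infinite.

Let k ≥ 1. A convex function is *k-composite* if it is obtained from affine functions by finitely many of the following operations:

- addition;
- a composition (1) with f convex and m ≤ k;
- minimization over some of the variables, the minimum being attained whenever it is not +∞.

A concave function is k-composite if its negative is.

A *representation* of a convex set C is a description

$$C=\{c \mid \text{there is } z \text{ such that } L_i(c,z)\in D_i,\ i=1,\dots,N\}, \tag{2}$$

where the $L_i$ are affine maps between Euclidean spaces and the $D_i$ are convex sets, not necessarily closed. Its *width* is $\max_i\dim D_i$. It is *conic* if the $L_i$ are linear and the $D_i$ are cones containing 0. It is *semidefinite* if the $D_i$ are cones of positive semidefinite matrices.

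The inequality F ≤ t for (1) holds exactly when there is s with f(s) ≤ t and with $s_j=u_j$, $s_j\ge u_j$ or $s_j\le u_j$, according to the three cases above (compare [11]). Minimization corresponds to projection of the epigraph. By induction:

(3) *The epigraph of a k-composite convex function has a representation of width at most k + 1.*

The same then holds for its lower level sets.

We shall use a form of the factorization theorem of Gouveia, Parrilo and Thomas [5]. Let Q be the set of all w = (c, z) which satisfy the constraints in (2), and suppose that it is not empty.

**Lemma 1.** *There are faces $F_i$ of $D_i$, with $L_i(Q)\subset F_i$, such that every affine function h which is non-negative on C can be written*

$$h(c)=\sum_i h_i(L_i(c,z))\quad\text{for all } (c,z), \tag{4}$$

*where $h_i$ is affine and non-negative on $F_i$. If (2) is conic and h is linear, the $h_i$ are linear.*

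*Proof.* Take $w^0$ in the relative interior of Q. Let $F_i$ be the face of $D_i$ which has $L_i(w^0)$ in its relative interior. Then $L_i(Q)\subset F_i$ [13, § 18].

Put $L=(L_1,\dots,L_N)$ and $F=\prod F_i$. The function w ↦ h(c) is bounded below on Q, so it is constant on the fibres of L. It therefore defines an affine function on the range of L, non-negative where this range meets F. Since the range meets the relative interior of F, this function has an affine extension which is non-negative on F [13, § 16].

The extension is a sum of affine functions $h_i$ of the separate blocks, and their infima over the $F_i$ have a non-negative sum. Adjusting the constants gives (4). In the conic case $h_i(0)\ge0$ and $\sum h_i(0)=0$, so the $h_i$ are linear. ∎

Two observations will be used together with this lemma.

First, in affine coordinates on $F_i$, the i-th term of (4), for w in the closure of Q, is the scalar product of two vectors with $1+\dim F_i$ components. One depends only on $h_i$ and the other only on w. In the conic case $\dim F_i$ components suffice.

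Secondly, we always choose the tuple $(h_i)$ of least norm for a given h. Likewise we choose the point w of least norm in the closure of Q above a given c ∈ C. In both cases the admissible choices form a closed convex set, and the correspondence has a closed graph. Hence the least norm is lower semicontinuous, the selection has a Borel graph, and it is a Borel function [9, 14.12].

**3. Bilinear relations between points and hyperplanes.** In this section n ≥ 2. We write $x=(x',x_n)$, $y=(y',y_n)$ and

$$\ell_y(x)=x_n-y_n-x'\cdot y',\qquad H_y=\{x\mid \ell_y(x)=0\},\qquad I=\{(x,y)\mid \ell_y(x)=0\}.$$

The manifold I treats x and y symmetrically, up to signs. Both of its projections are open maps. A line parallel to the n-th axis will be called vertical.

A property holds *generically* if it holds outside a set of the first category. We use two classical facts [9, 8.38 and 8.41]. A Borel function has a continuous restriction to some residual set. A Borel subset of a product is residual if and only if its generic section is residual (Kuratowski–Ulam).

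"Smooth" means $C^\infty$. Borel functions $\alpha_1,\dots,\alpha_r$ on an open set are called *free* if on no non-empty open subset does a relation $\sum c_l\alpha_l=0$ hold generically, with smooth $c_l$ not all identically zero.

On a suitable open subset of its domain, any Borel vector function a can be written

$$a=\sum_{l}\alpha_l\,a_l\quad\text{generically}, \tag{5}$$

with smooth vectors $a_l$ and free $\alpha_l$. Indeed, as long as the components of a satisfy a relation, we restrict to a set where one of its coefficients does not vanish, and eliminate that component. The $\alpha_l$ are the components which remain, so each $a_l$ has a component equal to 1.

We also need two results on the local Sobolev classes $H^\sigma$, σ ≥ 0.

(S1) Integration over the hyperplanes $\{y\mid (x,y)\in I\}$, with a smooth weight of compact support in I, maps $H^\sigma$ into $H^{\sigma+(n-1)/2}$. This is the smoothing property of the Radon transform, a Fourier integral operator of order −(n−1)/2 whose canonical relation is locally a graph [7].

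(S2) A smooth function of finitely many continuous functions of class $H^\sigma$ is locally of class $H^\sigma$ [16, Ch. 13].

**Lemma 2.** *Let W be a non-empty open subset of I and let Γ be a smooth r × s matrix function on W. Let $\alpha=(\alpha_1,\dots,\alpha_r)$ and $\beta=(\beta_1,\dots,\beta_s)$ be free on the two projections of W. If*

$$\alpha(x)^T\,\Gamma(x,y)\,\beta(y)=0 \tag{6}$$

*generically on W, then Γ = 0.*

The proof passes from measurability to continuity and then to smoothness, a plan familiar from the theory of functional equations (Járai [8]).

*Proof.* Take a counterexample with r + s minimal. Shrink W so that Γ is nowhere the zero matrix. Then every non-empty open subset of W is again a minimal counterexample.

A member of a free family is generically different from zero. After division we may therefore suppose that $\alpha=(\hat\alpha,1)$ and $\beta=(\hat\beta,1)$. Write $\Gamma\beta=(v,v_r)$ and $\Gamma^T\alpha=(v^*,v^*_s)$. Then (6) takes the two forms

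$$\hat\alpha(x)\cdot v(x,y)+v_r(x,y)=0,\qquad \hat\beta(y)\cdot v^*(x,y)+v^*_s(x,y)=0. \tag{7}$$

Extend α and β by zero to $R^n$. Choose residual sets E, E* in $R^n$ with the following properties:

- α is continuous on E, and β on E*;
- for each x ∈ E, the set E* is residual in $\{y\mid(x,y)\in I\}$, and E is residual in the vertical line through x;
- the same holds with the roles of x and y exchanged.

Such sets are obtained by applying the Kuratowski–Ulam theorem countably often and intersecting. By continuity, (7) holds on all of W ∩ (E × E*).

*a) The equations (7) determine the unknown functions.* Call x ∈ E *regular* if the vectors v(x, y), with y ∈ E* and (x, y) ∈ W, span $R^{r-1}$. The regular points form a relatively open subset of E. We show that they are dense in the first projection of W.

Suppose that an open part of this projection has no regular point. Choose in it $x^0\in E$ at which the span has the greatest dimension, and a basis $v(x^0,y_b)$ of this span. Put

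$$y_b(x)=(y_b',\;x_n-x'\cdot y_b').$$

For generic x near $x^0$, the points $y_b(x)$ belong to E* and the vectors $v(x,y_b(x))$ are independent. Let ξ(x) be a Borel unit vector orthogonal to them. By the maximality of the dimension,

$$(\xi(x),0)^T\,\Gamma(x,y)\,\beta(y)=0$$

for generic (x, y) ∈ W with x near $x^0$.

Expand $\xi=\sum\eta_l e_l$ as in (5). There are between 1 and r − 1 terms, so the minimality of r + s gives $(e_1,0)^T\Gamma=0$ on an open subset of W. Let the j-th component of $e_1$ be 1. On this subset we may replace α in (6) by $\alpha-\alpha_j(e_1,0)$, and then delete its j-th component and the j-th row of Γ. The remaining r − 1 functions are free. The remaining matrix is not zero, because the deleted row is a combination of the others. This contradicts minimality.

Regular points y are defined in the same way by means of $v^*$, and have the same properties.

Call a *tree with root x* a system of points $x,\ y_b,\ x_{bc}$ (1 ≤ b < r, 1 ≤ c < s) such that

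- $(x,y_b)$ and $(x_{bc},y_b)$ belong to W, and $x_{bc}\ne x$;
- the vectors $v(x,y_b)$ are independent;
- for each b, the vectors $v^*(x_{bc},y_b)$ are independent.

A generic x in the first projection is regular, and the regular y are dense in its fibre. Hence a generic x is the root of a tree whose points lie in E and E* respectively.

The systems of points near a given tree are parametrized by x and $\theta=((y_b'),(x_{bc}'))$. In these parameters

$$x_{bc}=\big(x'_{bc},\;x_n+y_b'\cdot(x_{bc}'-x')\big). \tag{8}$$

Since $x'_{bc}\ne x'$, each map $\theta\mapsto x_{bc}$ is an open map into $R^n$ for every fixed x near the root.

*b) Continuity.* Fix a tree as above, with root $x^0$. Solve first the second and then the first equation (7). For all nearby systems with points in E and E* this gives

$$\hat\alpha(x)=\Xi\big(x,\theta,(\alpha(x_{bc}))\big), \tag{9}$$

where Ξ is continuous near the data of the fixed tree.

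Let x be any point near $x^0$, and let $x^k\in E$ tend to x. By (8) and Baire's theorem there is a single θ, near that of the fixed tree, with two properties. All the systems $(x^k,\theta)$ have their points in E and E*, and the points $x_{bc}$ of the system (x, θ) lie in E. By (9), $\hat\alpha(x^k)$ converges.

Thus the restriction of α to E extends continuously to a neighbourhood of $x^0$. We shrink W and repeat the argument for β. After a change on sets of the first category, α and β are continuous on the projections of W, and (7) holds everywhere on W.

*c) Smoothness.* Let T be the set of all roots of trees in the new W. It is open by continuity, and dense in the first projection by a). We show by induction that α is locally of class $H^\sigma$ on T for every integer σ ≥ 0. The case σ = 0 is clear.

Assume the assertion for σ, and let x ∈ T. By (8), a small change of θ brings all the points $x_{bc}$ of a tree with root x into T. For y near $y_b$, integrate the second equation (7) over $H_y$ against s − 1 smooth weights concentrated near the points $x_{bc}$. We obtain a linear system for $\hat\beta(y)$ whose matrix is invertible. Its coefficients are continuous, and by (S1) they are of class $H^{\sigma+1/2}$. By (S2), β is of class $H^{\sigma+1/2}$ near each $y_b$. The same argument with the first equation (7) shows that α is of class $H^{\sigma+1}$ near x.

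Hence α is smooth on T. As α is free and $\alpha_r=1$, we must have r = 1. In the same way s = 1. Now (6) says that Γ = 0, a contradiction. ∎

**4. Decompositions of a square.** From now on n, d ≥ 1 and

$$M=\binom{n+2d}{n},$$

which is the number of monomials of degree at most 2d in n variables. A polynomial of total degree e is called *monic* if the coefficient of $x_n^e$ is 1. U denotes a non-empty open subset of $R^n$. For $Y=(y_1,\dots,y_d)\in(R^n)^d$ we put

$$g_Y=\ell_{y_1}\cdots\ell_{y_d},$$

which is monic of degree d.

**Lemma 3.** *Let n ≥ 2, and let $a_i:U\to R^{m_i}$ be finitely many Borel maps with $m_i<M$. There are an open ball B ⊂ U, a residual set E ⊂ B and a non-empty open set $\Omega\subset(R^n)^d$ with the following property. Suppose that $b:\Omega\to R^{m_i}$ is a Borel map, K is a constant, and*

$$|a_i(x)\cdot b(Y)|\le K\,g_Y(x)^2\qquad(x\in B,\ Y\in\Omega). \tag{10}$$

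*Then, for generic Y ∈ Ω, $a_i(x)\cdot b(Y)=0$ for all x ∈ E.*

*Proof.* By (5) there is a ball B on which $a_i=\sum_l\alpha_{il}a_{il}$ generically, with smooth $a_{il}$ and, for each i, free $\alpha_{il}$. Let E be a residual set on which these equalities hold and the $\alpha_{il}$ are continuous. We shall shrink B several times, and E with it.

The functions $a_{il}\cdot b$, for $b\in R^{m_i}$, form a space $V_{il}$ of smooth functions of dimension less than M. Let V be any one of these finitely many spaces.

*a) After shrinking B, a member of V which vanishes to infinite order at a point of B is zero on B.* Let $Z_j(x)$ consist of the members of V whose derivatives of order at most j vanish at x. Choose j and x for which $\dim Z_j(x)$ is least. On a ball around x this dimension is constant, and $Z_{j+1}=Z_j$.

By differentiating the equations which define $Z_j$, we see that the derivatives of a smooth section of $Z_j$ are again sections of $Z_j$. So $Z_j(x)$ is a fixed subspace on that ball, and its members vanish there. This proves a), and the property persists if B is shrunk again.

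*b) Choice of Ω.* The M vectors $\partial^\gamma a_{il}(x)$, |γ| ≤ 2d, are linearly dependent. On a smaller ball their rank is constant, so they satisfy a non-trivial relation with smooth coefficients. Shrinking once more, we find that V is annihilated by a linear differential operator of order at most 2d whose principal part is nowhere zero.

Let $x^0$ be the centre of the final ball B. Choose a hyperplane $H_{y^0}$ through $x^0$ which is non-characteristic at $x^0$ for all these operators. Let Ω consist of the Y with distinct entries in a small neighbourhood of $(y^0,\dots,y^0)$. We claim that, if the neighbourhood is small enough,

(11) *for Y ∈ Ω, no non-zero v ∈ V satisfies $v=\partial_nv=0$ on all the sets $H_{y_j}\cap B$.*

Otherwise there are $Y^k\to(y^0,\dots,y^0)$ and corresponding $v_k\in V$ of norm 1, which we may suppose to converge to some v ≠ 0. A generic vertical line near $x^0$ meets the hyperplanes of each $Y^k$ in d distinct points, and these are double zeros of $v_k$ on the line. By Rolle's theorem and continuity, $\partial_n^jv=0$ on $H_{y^0}$ near $x^0$ for all j < 2d.

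Since $H_{y^0}$ is non-characteristic, the differential equation and its derivatives show successively that all higher derivatives of v vanish there too. This contradicts a).

*c) Separation of the terms.* Suppose that (10) holds, and put $s_l(x,Y)=a_{il}(x)\cdot b(Y)$. Fix j and all the entries of Y except $y=y_j$. Every non-empty open set of values of y contains one on which $b=\sum_k\beta_kb_k$ as in (5). Let W consist of the (x, y) ∈ I with x ∈ B and y in this smaller set. By (10),

$$\sum_{l,k}\alpha_{il}(x)\,\big(a_{il}(x)\cdot b_k(y)\big)\,\beta_k(y)=0$$

generically on W. Lemma 2 gives $a_{il}\cdot b_k=0$ on W. Hence for generic y every $s_l$ vanishes on $H_y\cap B$.

Take such a y and a point $x\in E\cap H_y$. Divide (10) by $|\ell_y|$, and approach x through points of E outside $H_y$. The quotient $s_l/\ell_y$ tends to $\partial_ns_l(x,Y)$, while $g_Y^2/\ell_y$ tends to 0. Therefore

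$$\sum_l\alpha_{il}(x)\,\partial_ns_l(x,Y)=0.$$

Lemma 2, applied now to the matrix $(\partial_na_{il}\cdot b_k)$, shows that every $\partial_ns_l$ vanishes on $H_y\cap B$ for generic y.

The set of Y for which all $s_l$ and $\partial_ns_l$ vanish on $H_{y_j}\cap B$ is a Borel set. We have shown that its sections in the variable $y_j$ are residual, so it is residual in Ω. Intersecting over j and using (11), we obtain $s_l(\cdot,Y)=0$ on B for all l and generic Y. ∎

**Theorem 1.** *Suppose that*

$$g(x)^2=\sum_{i=1}^N a_i(x)\cdot b_i(g) \tag{12}$$

*for all x ∈ U and all monic g of degree d, where $a_i$ and $b_i$ are Borel maps into $R^{m_i}$ and every term of the sum is non-negative. Then $m_i\ge M$ for some i.*

*Proof.* Suppose that all $m_i<M$.

If n ≥ 2, each term of (12) with $g=g_Y$ satisfies (10) with K = 1. By Lemma 3 some $g_Y$ vanishes on a dense subset of a ball, which is impossible.

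If n = 1 we use Ramsey's theorem, as Averkov [2] did, together with the classical alternating dependence among the vertices of a cyclic polytope. Take an increasing sequence $t_0<t_1<\cdots$ in U. For each i in turn, pass to a subsequence on which the vectors $a_i(t_j)$ span a space of the least possible dimension $k_i\le 2d$. By Ramsey's theorem, pass to a further subsequence on which all determinants of $k_i$ of these vectors, taken in increasing order, have the same sign. This sign is not zero, because the vectors still span the space. Cramer's rule gives

$$\sum_{j=0}^{k_i}(-1)^j\lambda_{ij}\,a_i(t_j)=0,\qquad\lambda_{ij}>0, \tag{13}$$

which is also true when $k_i=0$.

Let $g=(x-t_1)(x-t_3)\cdots(x-t_{2d-1})$, and take the scalar product of (13) with $b_i(g)$. The terms with odd j vanish by (12). The others are non-negative, so they vanish too. Thus $a_i(t_0)\cdot b_i(g)=0$ for every i, and $g(t_0)=0$, which is false. ∎

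**5. Indecomposable sets and functions.** Let $P_{n,2d}$ be the set of monic polynomials of degree 2d which are non-negative on $R^n$. It is a convex set of dimension M − 1.

**Theorem 2.** *Let C be a convex set of polynomials of degree at most 2d in n variables. Suppose that C contains the squares of all monic polynomials of degree d, and that all its members are non-negative on a fixed non-empty open set U. Then every representation of C has width at least M − 1, and every conic representation has width at least M.*

*Proof.* For x ∈ U apply Lemma 1 to the linear function h(p) = p(x). Evaluate (4) at the selected point above $p=g^2$. By the observations which follow Lemma 1, we obtain (12) with $m_i\le1+\dim D_i$, and with $m_i\le\dim D_i$ in the conic case. Theorem 1 gives the result. ∎

REMARK. Both bounds are attained. The set $P_{n,2d}$ is a representation of itself of width M − 1. The cone of non-negative polynomials and the cone of sums of squares have dimension M.

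**Corollary 1.** *Let*

$$\varphi_{n,d}(c)=\sup_{x\in R^n}\Big(-x_n^{2d}+\sum_\gamma c_\gamma x^\gamma\Big),$$

*where the sum extends over the monomials of degree at most 2d other than 1 and $x_n^{2d}$. This convex function of M − 2 variables is not k-composite for any k with 1 ≤ k < M − 2.*

*Proof.* Its epigraph is affinely isomorphic to $P_{n,2d}$. Apply (3) and Theorem 2. ∎

For n = 1 and d ≥ 2 this function is finite everywhere and has 2d − 1 variables. The case d = 2 is the example of § 1.

The root of an algebraic equation, which was Hilbert's own concern, gives a quasi-convex example. For a monic polynomial p of degree 2d in one variable, let ρ(p) be its largest real root of odd multiplicity, or −∞ if there is none. Then ρ(p) ≤ r means that p ≥ 0 on [r, ∞). So ρ is a quasi-convex function of the 2d coefficients.

**Corollary 2.** *For d ≥ 2, the function ρ is not a monotone composition (1) in which f is a quasi-convex, extended real valued function of at most 2d − 1 variables and the $u_j$ are (2d − 2)-composite.*

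*Proof.* Otherwise the convex set {f ≤ 0}, together with the representations (3) for the $u_j$, would give a representation of {ρ ≤ 0} of width at most 2d − 1 = M − 2. This contradicts Theorem 2 with U = (0, ∞). ∎

**6. Semidefinite components.** Theorem 2 suggests admitting matrix inequalities of every order alongside the convex sets of small dimension. This is still not enough. Lemma 3 allows us to remove the small components, however irregular they are, and the remaining ones are then excluded by Scheiderer's local argument [15].

**Theorem 3.** *Let n ≥ 3 and d ≥ 1. Let C be a convex set of polynomials of degree at most 2d + 6 which contains $P_{n,2d+6}$, and whose members are non-negative on a fixed non-empty open set U. Then C has no representation in which each $D_i$ is either a cone of positive semidefinite matrices, of any order, or a convex set of dimension at most $\binom{n+2d}{n}-2$.*

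*Proof.* Suppose that there is one, and let J be the set of indices of the semidefinite components. Let $h_i^x$ be the functions given by Lemma 1 for h(p) = p(x), x ∈ U. For i ∉ J their coefficient vectors $a_i(x)$ have fewer than M components. Let B, E, Ω be given by Lemma 3 for these maps.

Let C′ be the set of polynomials p of degree at most 2d + 6 for which there are $Z_i\in F_i$ (i ∈ J) with

$$p(x)=\sum_{i\in J}h_i^x(Z_i)\qquad\text{for all }x\in E. \tag{14}$$

These are affine equations in finitely many unknowns, so finitely many of them imply the rest. A face of a positive semidefinite cone is isomorphic to such a cone. Hence C′ has a semidefinite representation. Its members are non-negative on B.

We use Motzkin's form [12]

$$q(x)=x_1^4x_2^2+x_1^2x_2^4+x_n^6-3x_1^2x_2^2x_n^2,$$

which is non-negative but is not a sum of squares of polynomials. Fix any $\bar x\in B$. The polynomials

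$$p_Y(x)=g_Y(x)^2\,q(x-\bar x)$$

belong to $P_{n,2d+6}$, and hence to C. Evaluate (4) at the selected point above $p_Y$. Each term lies between 0 and $p_Y(x)$, so the terms with i ∉ J satisfy (10). By Lemma 3 they vanish on E for generic Y ∈ Ω. We conclude:

(15) *For every $\bar x\in B$ there is Y such that $g_Y(\bar x)\ne0$ and $p_Y\in C'$.*

Now apply Lemma 1 to a semidefinite representation of C′, with h(p) = p(x), x ∈ B. Identify the faces with semidefinite cones. Every p ∈ C′ can then be written on B as

$$p(x)=\sum_i\big(\operatorname{tr}(A_i(x)S_i)+c_i(x)\big)=\sum_i\Big(\big\|A_i(x)^{1/2}S_i^{1/2}\big\|^2+\big(c_i(x)^{1/2}\big)^2\Big).$$

Here the norm is the Euclidean norm of the entries, the matrices $A_i(x)$ and $S_i$ are positive semidefinite, and $c_i(x)\ge0$. Only the $S_i$ depend on p.

The selection of least norm is now semialgebraic. Therefore the functions $A_i^{1/2}$ and $c_i^{1/2}$ are all analytic near some point $\bar x\in B$, and near this point every member of C′ is a sum of squares of analytic functions.

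Apply this to the polynomial given by (15), and compare the terms of lowest degree at $\bar x$. We find that $g_Y(\bar x)^2q$ is a sum of squares of forms, a contradiction. ∎

**Corollary 3.** *For every k there is a finite convex semialgebraic function which is not k-composite, even if one also admits as outer functions in (1) all convex functions, of any number of variables, whose epigraphs have semidefinite representations.*

*Proof.* Choose d with $\binom{3+2d}{3}\ge k+3$. On the polynomials of degree at most 2d + 6 in three variables, let F(p) be the maximum of −p over the unit cube. If F were so composed, the induction which gave (3) would represent {F ≤ 0} by semidefinite cones and convex sets of dimension at most k + 1. This contradicts Theorem 3. ∎

## APPLICATIONS

**7. Social welfare functions.** Let the members of a society be described by n characteristics $x\in[0,1]^n$. Suppose that a policy gives them utilities p(x), where p is a polynomial of degree at most 2d. The maximin welfare

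$$w(p)=\min_{x\in[0,1]^n}p(x)$$

is a concave function of the M coefficients of p. A planning agency may wish to compute it through a finite hierarchy of offices. Each office would aggregate at most k indices by a concave function, according to the rule (1), and the agency would also be free to optimize over auxiliary transfers. This means that w is k-composite.

Theorem 2, applied to {w ≥ 0}, gives k ≥ M − 2. Thus some office must handle almost as many indices as there are data, however many offices are set up.

**8. Non-linear programming.** A symmetric matrix A of order m ≥ 2 corresponds to the quadratic polynomial $(1,x)^TA\,(1,x)$ in n = m − 1 variables. Here d = 1 and M = m(m+1)/2. Taking for U the positive orthant, we obtain from Theorem 2 and (3):

**Corollary 4.** *Let C be a convex cone which contains the positive semidefinite matrices of order m ≥ 2 and is contained in the cone of copositive matrices. Every conic representation of C uses a cone of dimension at least m(m+1)/2. The largest eigenvalue of a symmetric matrix of order m is not k-composite for 1 ≤ k < m(m+1)/2 − 2.*

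Second-order cones can be represented by cones of dimension 3, so the case m = 3 contains Fawzi's theorem [4]. It also excludes all cones of dimension 4 and 5.

**9. Stochastic programming.** Let ξ be a random vector with values in $[0,1]^n$, of which we know only some restrictions on the moments of order at most 2d. A minimax decision must then be taken against the set $\mathcal M_{n,2d}$ of all possible vectors $(\mathrm E\,\xi^\gamma)_{0<|\gamma|\le2d}$. This convex set has dimension M − 1, and one would like to replace it by a system of smaller constraints.

**Theorem 4.** *Every representation of $\mathcal M_{n,2d}$ has width at least M − 1.*

*Proof.* For g monic of degree d, the expectation $\mathrm E\,g(\xi)^2$ is a non-negative affine function of the moment vector. Apply Lemma 1 to this function. Evaluate (4) at the selected point above the moment vector of the unit mass at $x\in(0,1)^n$. We obtain (12) with $m_i\le1+\dim D_i$, and Theorem 1 applies. ∎
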